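# Repairing Random Clutter for Navigation Functions: A Doubly Exponential Threshold in 3-D Workspaces

Claude

*Autonomous unpublished manuscript*

**Technical Report**

## Abstract

Navigation functions require the obstacles to follow a geometric model, and clutter that violates the model must be enclosed in larger obstacles. This report determines when such a repair can stay small. The clutter consists of unit balls centered at Poisson points of small intensity $\lambda$ in a 3-D region of radius $L$. With high probability, the largest region that admits a small cover by disjoint balls has $\log L=\lambda^{-1/2+o(1)}$. If the balls may intersect in pairs, as in the model workspace of Lang and Rimon, the threshold rises to $\log\log L=\lambda^{-1+o(1)}$.

No other obstacle shape gains a further exponential. Once $\log\log L\ge\lambda^{-C}$, a repair must swallow all but a thin outer layer of the region if it stays off the room wall and is free of spurious minima for every target at large tuning parameters. In dimension $n$, the corresponding threshold is a tower of $n-1$ exponentials.

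## 1 Introduction

A navigation function reduces motion planning to descending a potential whose only local minimum is the target. Koditschek and Rimon [1] built such potentials for *sphere worlds*, where the obstacles are disjoint balls. Lang and Rimon [2] study the same formula in a 3-D workspace whose spherical and cylindrical obstacles may overlap in pairs. They exclude triple intersections, which can create local minima.

Real clutter breaks this rule, especially after the obstacles are inflated by the robot radius. For a forbidden contact between cylinders, [2, Section 6] proposes a repair: enclose the contact in a further sphere, called a ball joint. However, the new sphere may meet other obstacles and call for further repairs. This report asks whether the process can be brought to an end. *How large can a randomly cluttered region be before every repair consumes it?*

**Related literature.** Curvature conditions for non-spherical obstacles appear in [3, 4]. Other methods change coordinates [5, 6], or merge intersecting obstacles into star-shaped ones chosen for the current start and target [7]. We know of no earlier bound on the size of the repair that random clutter requires.

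The closest probabilistic results concern bootstrap percolation. For the $r$-neighbor process on a $d$-dimensional grid with initial density $p$, the $(r-1)$-fold logarithm of the critical length has order $p^{-1/(d-r+1)}$ [9, 11, 12, 13]. The exponents of Theorem 1 below are those of the cases $d=3$ and $r=2,3$. The lattice theorems do not apply here, because a repair follows no update rule and may use any positions, sizes and orientations. Martin-Calle and Pierre-Louis [8] simulated a planar process in which overlapping discs are replaced by their convex hulls. They found evidence of a vanishing density threshold, in agreement with the planar case of Theorem 3.

Several ideas are borrowed. Growth from a rare seed, analyzed by induction on dimension, comes from [9, 10]. The merging of balls is classical (see [14]). Separating random defects into ever sparser levels is a method of Gács (see [15]).

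**Scope and contributions.** For Poisson clutter of small intensity $\lambda$ in a region of radius $L$, we obtain:

- the threshold for small covers by disjoint balls, and by pairwise intersecting balls, in 3-D, up to powers of $\log(1/\lambda)$ in the exponent;
- a doubly exponential limit in 3-D for repairs of arbitrary shape;
- a hierarchy in dimension $n$, in which convex obstacles overlapping at most $q\le n-1$ at a time give a tower of exactly $q$ exponentials.

The limit for arbitrary shapes concerns one model that stays off the room wall and serves all targets at large tuning parameters. It does not restrict coordinate transformations or repairs that depend on the target.

Section 2 defines the models and states the results. Section 3 relates their geometry to local minima, and Section 4 constructs the repairs. Sections 5 and 6 prove the limits for balls and for arbitrary shapes. Section 7 concludes.

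## 2 Model Workspaces for Random Clutter

Fix $n\ge2$. Write $B(x,t)$ for a closed ball and $B_t=B(0,t)$. For a point set $X$, let $O(X)$ be the union of the open unit balls centered at its points. Let $\Pi$ be a Poisson process of intensity $\lambda$ in $\mathbb R^n$. The *clutter* and the *room* are
$$\mathcal O=O(\Pi\cap B_L),\qquad \mathcal W=B_{2L}.$$

Throughout, $\lambda$ is sufficiently small, $L\ge1/\lambda$, and $\ell=\log(1/\lambda)$. The positive constants $c,C$ depend only on $n$ and may change between occurrences. The $q$-fold exponential is $\exp_q$, with $\exp_0(t)=t$. *With high probability* (w.h.p.) means with probability tending to 1 as $\lambda\to0$, uniformly over the stated range of $L$.

### 2.1 Models and Covers

A *model* is a compact set $K$ with $\mathcal O\subset K\subset\operatorname{int}\mathcal W$. Its free space is $\Omega=\operatorname{int}\mathcal W\setminus K$, whose closure $\mathcal F$ misses $\mathcal O$. An *encoding* is a continuous function $\beta:\mathcal F\to[0,\infty)$ with zero set $\partial\Omega$. This includes the products and the Rvachev unions of [2]. For a target $p\in\Omega$, the base navigation function is
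$$\hat\varphi=\gamma^k/\beta,\qquad \gamma(x)=|x-p|^2 .$$
The functions $\varphi$ and $\psi$ of [2] are increasing functions of $\hat\varphi$, so they have the same local minima.

A model is *trap-free* if every target $p\in\Omega$ has an encoding such that, for arbitrarily large $k$, the only local minimum of $\hat\varphi$ in $\Omega$ is $p$.

A *cover* is a finite family of compact sets whose union contains $\mathcal O$. Its *multiplicity* is the largest number of members with a common point. A cover by balls is *small* if every ball meets $\mathcal O$, every radius is at most $\sqrt L$, and the total volume is at most $\sqrt\lambda\,\operatorname{vol}(B_L)$. Claim 3.1 shows that a small cover of multiplicity at most $n-1$ is a trap-free model.

### 2.2 Main Results

**Theorem 1.** *Let $n=3$. The following hold w.h.p.*

*(a) If $\log L\le c\lambda^{-1/2}$, there is a small cover by disjoint balls. If $\log L\ge\lambda^{-1/2}\ell^2$, every cover by disjoint balls uses a radius greater than $L/20$.*

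*(b) If $\log\log L\le c\lambda^{-1}$, there is a small cover by balls with no triple intersection. If $\log\log L\ge\lambda^{-1}\ell^3$, every cover by balls with no triple intersection uses a radius greater than $L/20$.*

**Theorem 2.** *If $L\ge\exp_{n-1}(\lambda^{-C})$, then with probability at least $1-1/L$ every trap-free model contains $B_{L-\sqrt L}$.*

**Theorem 3.** *Let $1\le q\le n-1$.*

*(a) If $L\le\exp_q(c\lambda^{-1/(n-1)})$, then w.h.p. there is a small cover by balls of multiplicity at most $q$.*

*(b) If $L\ge\exp_q(\lambda^{-C})$, then with probability at least $1-1/L$ every cover by convex sets of multiplicity at most $q$ also covers $B_{L-\sqrt L}$.*

For comparison, the unrepaired 3-D clutter has an expected number of triple intersections of order $\lambda^3L^3$. Thus repair extends the reach of the pairwise model from $1/\lambda$ to $\exp\exp(c/\lambda)$. By discarding obstacles, the conclusions of Theorems 2 and 3(b) hold at every fixed positive intensity once $L$ is large.

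We will use the following elementary bound, valid for $x\neq0$:
$$0\le |y|-\frac{x\cdot y}{|x|}=\frac{|y-x|^2-(|y|-|x|)^2}{2|x|}\le\frac{|y-x|^2}{2|x|}.\tag{1}$$

## 3 Local Minima of a Model Workspace

We first check that our ball models can be navigated. As in [2, Section 3.3], the Hessian is tested in a direction tangent to all nearby obstacles.

**Claim 3.1.** *Let $K$ be a model formed by balls $B(p_i,r_i)$, $1\le i\le m$, of multiplicity at most $n-1$. Let $\beta=\prod_{i=0}^m\beta_i$, where $\beta_0=4L^2-|x|^2$ and $\beta_i=|x-p_i|^2-r_i^2$. For all large $k$ and every target $p$, each critical point of $\hat\varphi$ in $\Omega\setminus\{p\}$ has a negative Hessian eigenvalue.*

*Proof.* By compactness, there is $\delta>0$ such that no point lies within $\delta$ of $n$ of the $m+1$ sets formed by the balls and the wall. Put $f=\log\hat\varphi$ and
$$g=\frac{x-p}{\gamma},\qquad g_i=\frac{\nabla\beta_i}{2\beta_i},\qquad a_0=-\frac1{\beta_0},\qquad a_i=\frac1{\beta_i}\quad(i\ge1).$$
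At a critical point, $kg=\sum g_i$ and
$$\tfrac12\nabla^2f=k\Big(\frac I\gamma-2gg^T\Big)-\sum_i\big(a_iI-2g_ig_i^T\big).$$
Since $\beta_i$ is quadratic,
$$0<\beta_i(p)/\beta_i(x)=1-2g_i\cdot(x-p)+a_i\gamma.$$
Summing over $i$ gives $\gamma\sum a_i>2k-m-1$.

Choose a unit vector $u$ orthogonal to $g_i$ for the at most $n-1$ sets within $\delta$ of $x$. The other sets satisfy $|g_i|\le1/\delta$. Hence
$$\tfrac12u^T\nabla^2f\,u<\frac{m+1-k}{\gamma}+\frac{2(m+1)}{\delta^2}.$$
As $\gamma\le16L^2$, the left side is negative for $k\ge(m+1)(1+32L^2/\delta^2)$. ∎

Call $y_0$ a *pocket* of a closed set $F$ if $y_0\in F$ and some unit vector $\nu$ satisfies $\nu\cdot(y-y_0)<0$ for all $y\in F\setminus\{y_0\}$ near $y_0$.

**Claim 3.2.** *If $\mathcal F$ has a pocket in $\operatorname{int}B_L$, the model is not trap-free.*

*Proof.* Since $K$ stays off the wall, some $p=y_0+t\nu$ with $t>0$ lies in $\Omega\setminus B_L$. Choose $\sigma>0$ so that $B(y_0,\sigma)\subset B_L$ and the pocket inequality holds in this ball. Then $\gamma\ge t^2+\sigma^2$ on $\mathcal F\cap\partial B(y_0,\sigma)$, while some $x_0\in\Omega$ close to $y_0$ has $\gamma(x_0)<t^2+\sigma^2$.

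For any encoding and all large $k$,
$$\hat\varphi(x_0)<(t^2+\sigma^2)^k/\max\beta .$$
Moreover, $\hat\varphi\to\infty$ at the points of $\partial\Omega$ in this ball. Its minimum over $\Omega\cap B(y_0,\sigma)$ is therefore attained at an interior point, which is a local minimum different from $p$. ∎

## 4 Constructing Small Repairs

All balls in this section have radius at least 1. It suffices to construct a cover, on an event of high probability, whose radii $R$ satisfy
$$\mathbb E\sum R^{2n}\le C\lambda L^n,\tag{2}$$
where the sum is taken as zero off that event. Markov's inequality then gives $\sum R^{2n}\le\sqrt\lambda L^n$ w.h.p. After discarding the balls that miss $\mathcal O$, the cover is small.

### 4.1 Merging Sparse Obstacles

To *merge* a finite family of closed balls, repeatedly replace two that meet by a ball containing both, with radius equal to the sum of their radii. The process ends with disjoint balls. If the original radii all equal $b$, a ball formed from $j$ originals has radius $bj$.

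**Claim 4.1.** *Let $M\ge2$. If every original center has fewer than $M$ centers within distance $4bM$, then every merged ball is formed from fewer than $M$ originals.*

*Proof.* The first ball formed from at least $M$ originals would be formed from fewer than $2M$. Its diameter would be less than $4bM$, contrary to the hypothesis. ∎

A random set $X\subset\mathbb Z^n$ is *$\varepsilon$-sparse* if $\mathbb P(S\subset X)\le\varepsilon^{|S|}$ for every finite $S$.

**Claim 4.2.** *Let $X\subset\mathbb Z^n\cap B_{2L}$ be $\varepsilon$-sparse. Let $M$ be an integer with $\sqrt n+1\le b\le M$ and $C_0b^nM^{n-1}\varepsilon\le1$, where $C_0=C_0(n)$ is large. Then there are a family of disjoint balls and a set $X'\subset\mathbb Z^n\cap B_{2L}$ such that:*

1. *each $B(z,b)$, $z\in X$, lies in a ball of the family or in some $B(Mz',Mb)$, $z'\in X'$;*
2. *the radii in the family satisfy $\mathbb E\sum R^{2n}\le Cb^{2n}\varepsilon L^n$;*
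3. *$X'$ is $\exp(-cMb^{-n})$-sparse.*

*Proof.* Call $z\in X$ *crowded* if $B(z,4bM)$ contains at least $M$ points of $X$. Merge the balls $B(z,b)$ of the uncrowded points. Let $X'$ consist of the points $z'=\lfloor z/M\rfloor$, rounded coordinatewise, with $z$ crowded. Part 1 follows from $\sqrt nM+b\le bM$.

By Claim 4.1, each merged ball is formed from $j<M$ points, and these lie within $2bj$ of one another. For $j\ge2$, the probability that a given lattice point belongs to $X$ and has $j-1$ other points of $X$ within $2bj$ is at most
$$\varepsilon\binom{\lceil C(bj)^n\rceil}{j-1}\varepsilon^{j-1}\le\varepsilon\,(Cb^nj^{n-1}\varepsilon)^{j-1}\le\varepsilon e^{1-j}.$$
The last bound also holds for $j=1$. Multiplying by $(bj)^{2n}$ and summing over $j$ and the lattice points proves part 2.

If $z'\in X'$, then $B(Mz',5bM)$ contains $M$ points of $X$. Any finite $S\subset\mathbb Z^n$ has a subset $S'$ with $|S'|\ge c|S|b^{-n}$ whose points are more than $10b$ apart. The corresponding balls are disjoint, so
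$$\mathbb P(S\subset X')\le\Big[\binom{\lceil C(bM)^n\rceil}{M}\varepsilon^M\Big]^{|S'|}\le e^{-M|S'|}.$$
This proves part 3. ∎

*Proof of Theorem 3(a).* Let $X_1$ be the set of $z\in\mathbb Z^n$ for which $z+[0,1)^n$ contains a point of $\Pi\cap B_L$. It is $\varepsilon_1$-sparse with $\varepsilon_1=\lambda$. The balls $B(z,b)$ with $z\in X_1$ and $b=\sqrt n+1$ cover $\mathcal O$.

Apply Claim 4.2 $q$ times, with
$$M_i=\lfloor c\,\varepsilon_i^{-1/(n-1)}\rfloor,\qquad X_{i+1}=X_i',\qquad \varepsilon_{i+1}=e^{-cM_i}.$$
Dilate the $i$-th disjoint family by $s_i=M_1\cdots M_{i-1}$. If $X_{q+1}$ is empty, these $q$ families form a cover of multiplicity at most $q$.

For a small constant $c'$, induction gives $1/\varepsilon_{q+1}\ge[\exp_q(c'\lambda^{-1/(n-1)})]^{2n}$. Hence $\mathbb P(X_{q+1}\ne\emptyset)\le CL^n\varepsilon_{q+1}\to0$ in the stated range. Finally, $s_i^{2n}\varepsilon_i\le\lambda$ for each $i$, which gives (2). ∎

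The case $n=3$, $q=1$ is the first half of Theorem 1(a).

### 4.2 Pairwise Intersecting Balls in 3-D

For $q=2$, Theorem 3(a) reaches only $\log\log L\le c\lambda^{-1/2}$. To improve this, we place isolated obstacles in the same disjoint family as the largest balls. The only isolated obstacles that then need merging lie along nearly flat surfaces.

*Proof of the first half of Theorem 1(b).* Here an obstacle means a closed unit ball centered in $\Pi\cap B_L$. It is *isolated* if it meets no other obstacle. Put $M=\lfloor c_1/\lambda\rfloor$, where $c_1$ is a small constant.

**Two local estimates.** For $1\le t\le M$ and any fixed $x$,
$$\mathbb P\big(B(x,6t)\text{ contains at least }t/2\text{ non-isolated centers}\big)\le e^{-t/112}.\tag{3}$$
To see this, take a maximal matching of intersecting obstacles centered in $B(x,6t+2)$. The unmatched obstacles are disjoint, and at most 27 of them meet any one matched obstacle. On the event in (3), the matching therefore has at least $j=\lceil t/112\rceil$ pairs. The expected number of matchings with $j$ pairs is at most
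$$(C\lambda^2t^3)^j/j!\le(Cc_1^2)^j\le e^{-j}.$$

Next, the intersection of $B(x,6M)$ with any slab of width 4 lies in one of $CM^3$ fixed slabs of width 5. Within the ball, each of these contains a Poisson number of points with mean at most $Cc_1M$. Thus the probability that some slab of width 4 contains at least $M/2$ centers in $B(x,6M)$ is at most $CM^3e^{-M/2}$.

Call $z\in\mathbb Z^3$ *congested* if $B(Mz,6M)$ contains at least $M/2$ non-isolated centers, or at least $M/2$ centers in one slab of width 4. These events are independent for points more than 13 apart. Hence the congested set is $\varepsilon$-sparse with $\varepsilon=e^{-cM}$.

**Large balls.** Apply Claim 4.2 to the congested set with $b=M^2$, and with $\lfloor\varepsilon^{-1/3}\rfloor$ as the integer parameter. The leftover set is $\exp(-e^{c/\lambda})$-sparse. It is therefore empty w.h.p. when $\log\log L\le c'/\lambda$ for a small $c'$, and we work on this event.

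Dilate the resulting disjoint balls by $M$ and call them *envelopes*. They satisfy (2). Reduce each radius by $10M$ to obtain the *large balls*. These have radius at least $M^3-10M$, are more than $20M$ apart, and contain $B(Mz,6M)$ for every congested $z$.

**The two families.** Discard the obstacles contained in a large ball. *Mark* each remaining obstacle that is non-isolated or meets a large ball. The unmarked obstacles and the large balls form one disjoint family. Merging the marked obstacles gives a second. Together they form a cover with no triple intersection.

We check the hypothesis of Claim 4.1 for the marked obstacles. Let $\xi$ be a marked center, and choose $z$ with $|Mz-\xi|\le M$. Then $z$ is not congested, since otherwise the obstacle at $\xi$ would have been discarded.

So $B(\xi,4M)$ contains fewer than $M/2$ non-isolated centers. Its other marked centers lie within distance 1 of the boundary of a single large ball. By (1) they lie in a slab of width 4, so there are also fewer than $M/2$ of them. Every merged ball thus has radius $j<M$.

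**Size of the cover.** The unmarked obstacles satisfy (2). A merged ball that meets a large ball lies inside its envelope. The merged balls are disjoint, so those inside one envelope contribute no more to $\sum R^6$ than the envelope does.

Every other merged ball is formed from $j$ non-isolated obstacles. The expected number of non-isolated obstacles is at most $C\lambda^2L^3$, so the balls with $j\le\lambda^{-1/5}$ contribute at most $C\lambda L^3$ in expectation. By (3), applied at lattice points with $t=j$, the rest contribute at most
$$CL^3\sum_{j>\lambda^{-1/5}}j^6e^{-j/112}\le\lambda L^3.$$
This proves (2). ∎

## 5 Limits of Spherical Repairs

This section proves the second halves of Theorem 1(a) and (b). A rare solid cluster forces one large ball, and the surrounding clutter prevents that ball from having an admissible boundary.

Split $\Pi$ into independent processes $\Pi_1,\Pi_2,\Pi_3$ of intensity $\lambda/3$. Let $O^-$ be the union of the open balls of radius $1/2$ centered in $\Pi_2\cup\Pi_3$. Fix a cubic grid with cells of diameter $1/4$. A process *fills* a set if it has a point in each cell that meets the set. If there are $N$ such cells, this has probability at least $e^{-2N\ell}$.

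### 5.1 The Seed and the Test Spheres

The *seed* is defined separately for the two parts.

- For part (a), it is a segment of length $2\rho_0$, with $\rho_0=\lambda^{-1/2}\ell^{3/4}$. It is filled with probability at least $\exp(-C\lambda^{-1/2}\ell^{7/4})$.
- For part (b), it is a cube of side $2\rho_0$, with $\rho_0=\exp(\lambda^{-1}\ell^{5/2})$. It is filled with probability at least $\exp(-\rho_0^4)$.

There are at least $cL/\rho_0$ independent positions for the seed in $B_{L/2}$. Under the respective hypothesis on $L$, the process $\Pi_1$ fills one of them w.h.p. Condition on $\Pi_1$, and let $o$ be the center of a filled seed.

A *test sphere* has radius $\rho\in\frac1{100}\mathbb Z\cap[\rho_0/5,L/19]$ and center in $\frac1{100}\mathbb Z^3\cap B(o,5\rho)$. All test spheres lie in $B_{L-2}$, and at most $C\rho^3$ of them have a given radius $\rho$.

Suppose that a ball $B(x,r)$ satisfies
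$$\rho_0/4\le r\le L/20,\qquad |x-o|\le4r.\tag{4}$$
Then its boundary is the image of a test sphere under a similarity that moves each point of that sphere by less than $1/10$. This map sends caps to caps and points of $O^-$ into $\mathcal O$.

*Proof of the second half of Theorem 1(a).* A test sphere misses $O^-$ with probability at most $e^{-c\lambda\rho^2}$. Since $\lambda\rho_0^2=\ell^{3/2}$, w.h.p. every test sphere meets $O^-$.

In a cover by disjoint closed balls, one ball contains the whole seed. Its boundary misses the open set $\mathcal O$, because the points just outside it are uncovered. If its radius were at most $L/20$, it would satisfy (4), and its boundary would meet $\mathcal O$. ∎

### 5.2 Blocked Spheres

Call a test sphere *blocked* if it has a point $y$ with the following property. Every closed cap that contains $y$ and has angular radius at most $2\pi/3$ has a point of $O^-$ on its boundary circle. We include the degenerate cap $\{y\}$, so $y\in O^-$.

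**Claim 5.1.** *In the setting of part (b), w.h.p. every test sphere is blocked.*

*Proof.* Fix a test sphere of radius $\rho$. Put $t_0=C_1\ell/\lambda$, with $C_1$ large. For a point $y$ on the sphere, consider two events:

1. $\Pi_2$ fills a fixed great-circle arc of length $3t_0$ starting at $y$.
2. For all $t\in[t_0,\sqrt\rho]$, every circle of radius $t$ in $B(y,2t)$ passes at distance less than $1/2$ from $\Pi_3$.

For each integer $j$, the circles in event 2 with radius in $[j,j+1]$ have a $1/4$-net of size at most $Cj^6$ in the Hausdorff metric. The open $1/4$-neighborhood of each circle in the net has volume at least $cj$. Event 2 therefore fails with probability at most $\sum_{j\ge t_0-1}Cj^6e^{-c\lambda j}\le1/2$. Both events hold with probability at least
$$\tfrac12\exp(-C\ell^2/\lambda)\ge\rho^{-1/8}.$$

Choose $c\sqrt\rho$ points $y$ on the sphere, at least $10\sqrt\rho$ apart. Their events are independent, so some $y$ satisfies both, except with probability at most $\exp(-c\rho^{3/8})$. By the same net argument, every circle on the sphere with radius at least $\sqrt\rho$ meets $O^-$, except with probability at most $C\rho^6e^{-c\lambda\sqrt\rho}$. Summed over all test spheres, these failure probabilities tend to zero.

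Now take a cap containing $y$, with angular radius at most $2\pi/3$ and boundary radius $t$. The case $t\ge\sqrt\rho$ has just been handled. Otherwise the cap is smaller than a hemisphere and has diameter $2t$. If $t\ge t_0$, event 2 applies. If $t<t_0$, the filled arc leaves the cap and so meets its boundary. ∎

*Proof of the second half of Theorem 1(b).* Consider a cover by distinct balls with no triple intersection. Lebesgue's covering theorem [16] states that a finite closed cover of a 3-D cube has multiplicity at least 4, unless some member meets two opposite faces. Applied to the seed, it gives a ball $B(x,r)$ with $r\ge\rho_0$ and $|x-o|\le r+\sqrt3\rho_0$. For this ball,
$$\Phi=r-|x-o|/4\ge\rho_0/4 .$$

Now let $B=B(x,r)$ maximize $\Phi$ over the cover, and suppose $r\le L/20$. Then (4) holds. Transfer the blocking point $y$ from the corresponding test sphere to $S=\partial B$.

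Every point of $S\cap\mathcal O$ is a limit of points of $\mathcal O\setminus B$, so it lies in another ball of the cover. The other balls cut $S$ in pairwise disjoint closed caps. Let $B'=B(x',r')$ be the ball whose cap contains $y$.

Suppose this cap has angular radius at most $2\pi/3$. Then its boundary has a point $y'\in\mathcal O$. The points of $S$ near $y'$ and outside the cap belong to $\mathcal O$, so finitely many other closed caps cover them. One of these caps contains $y'$, contradicting disjointness.

The cap therefore has angular radius greater than $2\pi/3$, or is all of $S$. If $x'=x$, then $r'>r$. Otherwise $B'$ contains a point $x+r\nu$ with $|\nu|=1$ and $\nu\cdot(x-x')=|x-x'|/2$, which gives $r'\ge r+|x-x'|/2$. In both cases $B'$ has a larger value of $\Phi$, a contradiction. ∎

## 6 Limits of Repairs of Arbitrary Shape

A union bound over possible boundaries is not available for arbitrary shapes. We instead construct functions that depend only on the clutter and force a pocket in every free space.

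A *barrier* for an open set $O\subset\mathbb R^d$ is a continuous, compactly supported function $w:\mathbb R^d\to[0,1]$ that is convex near every point outside $O$. A finite maximum of barriers is a barrier. A barrier for $O$ is also one for every larger open set.

**Claim 6.1.** *Let $w$ be a barrier for $O$ that vanishes outside $B(x,t)$. If a closed set $F$ misses $O$ and $w>0$ somewhere on $F$, then $F$ has a pocket in $\operatorname{int}B(x,t)$.*

*Proof.* For small $\epsilon>0$, the maximum of $w(y)+\epsilon|y-x|^2$ over $F\cap B(x,t)$ is attained at a point $y_0$ in the open ball. This function is strictly convex near $y_0$. A subgradient $\nu$ at $y_0$ therefore satisfies $\nu\cdot(y-y_0)<0$ for all nearby $y\in F\setminus\{y_0\}$. If $\nu=0$, then $y_0$ is isolated in $F$, and any unit vector will do. ∎

### 6.1 Spreading a Barrier from a Seed

Fix $A\ge1$ and an open set $O\subset\mathbb R^d$, with $d\ge2$. For a point $x$ and a unit vector $\omega$, let $\Sigma=\{y:|\omega\cdot(y-x)|<1/4\}$. A *plate of size $a\ge1$ at $(x,\omega)$* is a continuous function $\chi:\Sigma\to[0,1]$ such that:

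- $\chi$ is convex near every point of $\Sigma\setminus O$;
- $\chi\ge1/A$ on $\Sigma\cap B(x,1/2)$;
- $\chi=0$ outside $B(x,a)$.

Let $\Lambda$ be a fixed cubic lattice that comes within $1/16$ of every point.

**Claim 6.2.** *Let $D\ge1$ and $2\le r_1\le R/4$, and suppose $B_{r_1+1}\subset O$. Suppose that every $x'\in\Lambda$ with $r_1\le|x'|\le R+1$ has a plate at $(x',x'/|x'|)$ whose size $a$ satisfies*
$$10^4Aa^2\le\min(|x'|,D).\tag{5}$$
*Then $O$ has a barrier that vanishes outside $B_R$ and is at least $R^{-D}$ on $B_{R/4}$.*

The radial function $|y|^{-D}$ is convex along rays and concave across them. The plates will correct this concavity.

*Proof.* Let $h(r)=r^{-D}$. Fix $x$ with $r=|x|\in[r_1+1,R]$, and take the plate $\chi$ of a lattice point $x'$ within $1/16$ of $x$. Put
$$\omega=x/r,\qquad g=-h'(r),\qquad\theta=2a^2/r,$$
$$U_x=\{y:\ |y-x|<2a,\ \ \big||y|-r\big|<1/16\}.$$
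By (1) and (5), every $y\in\overline{U_x}$ satisfies
$$\Big|\frac{x'}{|x'|}\cdot(y-x')\Big|\le\frac18+\frac{9a^2}{2|x'|}<\frac14,\qquad 0\le|y|-\omega\cdot y\le\theta .$$
In particular, $\chi$ is defined on $\overline{U_x}$. On this set, define
$$\phi_x(y)=h(r)-g\,(\omega\cdot y-r)+g\theta\,(3A\chi(y)-2).$$
This function is convex near the points of $U_x\setminus O$, and $\phi_x(x)>h(|x|)$.

We show that $\phi_x(y)<h(|y|)$ on $\partial U_x$. Set $\Delta(\sigma)=h(r+\sigma)-h(r)+g\sigma$, which is nonnegative by convexity. Then
$$h(|y|)-\phi_x(y)\ge\Delta(|y|-r)+g\theta-3Ag\theta\chi(y).\tag{6}$$
Where $|y-x|=2a$ we have $\chi(y)=0$, so the right side is positive.

On the rest of the boundary, $|y|-r=\pm1/16$. For $|\sigma|\le1$, Bernoulli's inequality gives
$$|\Delta'(\sigma)|=g\,\big|1-(1+\sigma/r)^{-D-1}\big|\ge\frac{gD|\sigma|}{r+D}\ge g|\sigma|\,\frac{\min(r,D)}{2r}.$$
Integrating and using (5), we get
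$$\Delta(\pm1/16)\ge\frac{g\min(r,D)}{1024\,r}\ge\frac{6gAa^2}{r}=3Ag\theta .$$
So the right side of (6) is positive here as well. We also have, on $U_x$,
$$\phi_x(y)\le h(r)+g/16+3Ag\theta\le h(r)+g/2\le h(r-\tfrac12)\le h(|y|-1).\tag{7}$$

The open sets $\{y\in U_x:\phi_x(y)>h(|y|)\}$ cover the compact annulus $r_1+1\le|y|\le R$. Choose a finite subcover, given by points $x_i$. Let $V(y)$ be the maximum of $\min(1,h(|y|))$ and of those $\phi_{x_i}(y)$ for which $y\in U_{x_i}$.

The boundary inequality makes $V$ continuous. It also shows that, near a point $y$ of the annulus, $V$ is the maximum of just those $\phi_{x_i}$ with $y\in U_{x_i}$. Hence $V$ is convex near each point of the annulus outside $O$.

Put $w=\max(V-h(R/2),0)$. By (7), $w\le1$ everywhere and $w=0$ for $|y|\ge R/2+1$. Since $B_{r_1+1}\subset O$, the function $w$ is a barrier. On $B_{R/4}$ it is at least $h(R/4)-h(R/2)\ge R^{-D}$. ∎

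### 6.2 Barriers in Poisson Clutter

**Claim 6.3.** *For each $d\ge1$ there is $C_d\ge2$ with the following property. Let $\Pi$ be a Poisson process of small intensity $\lambda$ in $\mathbb R^d$, and let $A\ge\exp_{d-1}(\lambda^{-C_d})$ and $j\ge1$ be integers. There is an event of probability at least $1-e^{-j}$, determined by $\Pi\cap B_{jA}$, on which $O(\Pi\cap B_{jA})$ has a barrier that vanishes outside $B_{jA}$ and is at least $1/A$ on $B_1$.*

*Proof.* For $d=1$, take $C_1=2$. Except with probability $2e^{-\lambda(jA-3)}\le e^{-j}$, both $[2,jA-1]$ and its reflection contain a point of $\Pi$. Let $w=1$ between two such points, and let it fall linearly to zero over a length $1/2$ beyond each. This is the required barrier.

Now let $d\ge2$, and assume the claim in dimension $d-1$. Let $A$ denote the least integer allowed in dimension $d-1$ at intensity $2^{-d-1}\lambda$. Split $\Pi$ into independent halves $\Pi_1,\Pi_2$.

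**Step 1: plates.** Fix $(x,\omega)$, and let $\pi$ be the orthogonal projection onto $\omega^\perp$. The map $y\mapsto2\pi(y-x)$ sends $\Pi_2\cap\Sigma$ to a Poisson process of intensity $2^{-d-1}\lambda$. Two points of $\Sigma$ at distance at least 1 have images at distance greater than 1. A barrier for the image process therefore pulls back to a plate.

Thus a plate of size $jA$ exists at $(x,\omega)$ on an event of probability at least $1-e^{-j}$, determined by $\Pi_2\cap B(x,jA)$.

**Step 2: a barrier at one scale.** Put
$$r_1=A^6,\qquad D=A^{16d+4},\qquad R=\exp(A^{7d}).$$
Choose between $R/(100D)$ and $R$ points $z\in B_{R/16}$, mutually at least $5D$ apart. Call $z$ a *seed* if both of the following hold:

- $\Pi_1$ fills $B(z,r_1+1)$, in the sense of Section 5;
- Step 1 gives a plate of size $A^2$ at $(z+x',x'/|x'|)$ for every $x'\in\Lambda$ with $r_1\le|x'|\le D$.

The first condition has probability at least $\exp(-A^{6d+1})$, since $A\ge1/\lambda$. The second fails with probability at most $CD^de^{-A}\le1/2$. The conditions are independent of each other and for different $z$. Since $7d>6d+1$, some $z$ is a seed w.h.p.

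Also require plates of size $A^{8d+1}$ at $(z+x',x'/|x'|)$, for all the chosen $z$ and all $x'\in\Lambda$ with $D<|x'|\le R+1$. This fails with probability at most $CR^{d+1}\exp(-A^{8d})$, which tends to zero.

Both plate sizes satisfy (5) in their ranges, so Claim 6.2 applies around a seed. We obtain an event $G$ of probability $1-o(1)$, determined by $\Pi\cap B_{2R}$. On $G$, the set $O(\Pi\cap B_{2R})$ has a barrier that vanishes outside $B_{2R}$ and is at least $R^{-D}$ on $B_{R/8}$.

**Step 3: filling the gaps.** Tile space by closed cubes of diameter $R/8$, with one cube $Q_0$ centered at the origin. Call a cube *good* if the translate of $G$ to its center occurs, and *bad* otherwise. Any $j$ cubes include at least $cj$ whose events are independent.

Consider chains of $j$ distinct bad cubes in which the first touches $Q_0$ and consecutive cubes touch. Such a chain exists with probability at most
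$$3^{dj}(1-\mathbb P(G))^{cj}\le e^{-j}.$$
Suppose there is none. Let $Z$ be the union of $Q_0$ and all bad cubes joined to it through bad cubes. Every other cube touching $Z$ is good, and the maximum $w'$ of their barriers is at least $R^{-D}$ on $\partial Z$. Define
$$w=\max(w',R^{-D}/2)\ \text{ on }Z,\qquad w=w'\ \text{ elsewhere}.$$
Near $\partial Z$ we have $w=w'$, so $w$ is a barrier. It is at least $R^{-D}/2$ on $B_1$ and vanishes outside $B_{3jR}$. The event and the barrier use only $\Pi\cap B_{3jR}$.

The claim in dimension $d$ therefore holds for every integer at least $2R^D=2\exp(A^{23d+4})$. For a suitable $C_d$, this number is at most $\exp_{d-1}(\lambda^{-C_d})$. ∎

### 6.3 Collapse of the Free Space

**Claim 6.4.** *Let $2\le d\le n$ and $L\ge\exp_{d-1}(\lambda^{-C})$. With probability at least $1-1/L$, the following holds for every $y\in B_{L-\sqrt L}$. Each closed subset of the plane $P_y=y+(\mathbb R^d\times\{0\})$ that contains $y$ and misses $\mathcal O$ has a pocket in $\operatorname{int}B_L$.*

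*Proof.* Let $\pi$ be the projection onto the first $d$ coordinates, and let $\Lambda$ now be the lattice in $\mathbb R^n$. For $x\in\Lambda\cap B_{L-\sqrt L+1}$, keep the points of $\Pi$ whose remaining $n-d$ coordinates are within distance $1/4$ of those of $x$. Their images under $\xi\mapsto2\pi(\xi-x)$ form a Poisson process of intensity $c\lambda$.

Apply Claim 6.3 to this process with $j=\lceil L^{1/4}\rceil$ and the least allowed $A$. For large $C$ we have $A\le L^{1/5}$, so $jA\le\sqrt L/2$. All these barriers exist, except with probability at most $CL^ne^{-j}\le1/L$.

Given $y$, choose $x$ within $1/16$ of it and pull its barrier back to $P_y$. A point of $P_y\setminus\mathcal O$ has an image at distance at least $2\sqrt{1-(5/16)^2}>1$ from the image of each center used. So the pullback is a barrier for $\mathcal O\cap P_y$. It is positive at $y$ and vanishes outside a ball of $P_y$ contained in $\operatorname{int}B_L$. Claim 6.1 finishes the proof. ∎

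*Proof of Theorem 2.* Take $d=n$ in Claim 6.4. If a model omits a point of $B_{L-\sqrt L}$, then $\mathcal F$ has a pocket in $\operatorname{int}B_L$. By Claim 3.2, the model is not trap-free. ∎

*Proof of Theorem 3(b).* Take $d=q+1$ in Claim 6.4. Suppose a convex cover of multiplicity at most $q$ omits a point $y\in B_{L-\sqrt L}$. Replace its members by open convex neighborhoods whose closures still omit $y$ and still have multiplicity at most $q$. This is possible by compactness. Let $F$ be the complement of these neighborhoods in $P_y$.

Each $y_0\in F$ lies on the boundary of at most $q$ neighborhoods. Their supporting hyperplanes at $y_0$ share a line in the $(q+1)$-dimensional plane $P_y$. A short segment of this line, centered at $y_0$, lies in $F$. Hence $F$ has no pocket, contradicting Claim 6.4. ∎

## 7 Conclusions

For sparse Poisson clutter in 3-D, allowing balls to intersect in pairs raises the size of the region that can be repaired by a full exponential. Finite cylinders, ball joints and Rvachev unions cannot supply another one. In a sufficiently large region, every trap-free model that stays off the wall absorbs almost all of the free space between the obstacles, however low their density.

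Two quantitative gaps remain. The bounds of Theorem 1 differ by powers of $\log(1/\lambda)$. For arbitrary shapes in 3-D, the height of the tower is determined, but the critical value of $\log\log L$ is located only between $c/\lambda$ and $\lambda^{-C}$. It is open whether non-spherical obstacles improve the exponent 1 attained by balls.
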